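\documentclass{llncs}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,cite,xspace}

\newcommand{\Unravel}{\textsc{Unravel}\xspace}
\newcommand{\Batch}{\textsc{Batch}\xspace}
\newcommand{\T}{\mathcal{T}}
\newcommand{\var}{\mathit{var}}
\newcommand{\err}{\mathit{err}}
\newcommand{\cross}{\mathit{cr}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Exp}{\mathbb{E}}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\begin{document}

\title{Competing with the Best Tile Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{without Knowing the Order of the Data}
\institute{}
\maketitle

\begin{abstract}
Tile trees describe binary data by nested rectangles, and they are succinct only if the rows and columns are suitably ordered. Tatti and Vreeken asked whether the order and the tiles can be optimised together under the Minimum Description Length principle. We show that the answer depends on whether we want the code length or the model.

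Our main result is \Unravel, a randomised polynomial-time lossless compressor. On every $N$-by-$M$ dataset its expected code length is within a factor $O(\log^4 NM)$ of the score of the best disjoint tile tree under the \emph{best} order. Noise costs only a constant times the length of listing the noisy cells. The best earlier guarantee we know of is quadratic in the number of tiles.

\Unravel never finds the order, and for good reason. For square data we prove that it is NP-hard to tell whether some order has a disjoint tree of $N^{1+\varepsilon}$ bits, or every tree under every order needs $N^{2-\varepsilon}$ bits.
\end{abstract}

\section{Introduction}

A tile tree summarises a binary matrix by a hierarchy of rectangles, each with its own density~\cite{gionis,stijl}. The Minimum Description Length (MDL) principle~\cite{grunwald} tells us which tree to prefer: the one that compresses the data best. A rectangle, however, consists of \emph{consecutive} rows and columns. Data that has a small tree under one order may have only huge trees under another.

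When no order is given, the usual practice is to compute one by a spectral method, and to tile afterwards. The order is then chosen with no regard to the score. Tatti and Vreeken~\cite{stijl} therefore close their paper by asking for a method that optimises the encoded length over orders and tiles at once.

This question has two readings. We may want the \emph{code length} of the best model, or we may want the \emph{model} itself. In MDL-based mining these are rarely told apart, as we normally obtain the first by searching for the second. Here we show that their complexities are about as far apart as they can be.

Our main result is that the code length can be reached in polynomial time, up to logarithmic factors. Suppose that under some unknown order the data is described by a tree of $K$ tiles in which siblings do not overlap, except for $\err$ arbitrarily placed cells. Our algorithm, \Unravel, encodes the data losslessly in
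\[
O\Bigl(K\log^4 NM+(N+M)\log^2 NM+\err\,\log\bigl(1+\tfrac{NM}{\err}\bigr)\Bigr)
\]
bits in expectation. It is given neither $K$ nor $\err$, and we assume nothing about the shapes of the tiles. If tiles do overlap, each crossing pair counts as one more tile. To our knowledge, the best earlier guarantee for unknown orders is that of Alway et al.~\cite{alway}, which is quadratic in $K$.

The idea is as follows. Given a random half of the rows, a typical remaining row differs from one of them on about $K/N$ intervals of the hidden column order. We know neither that row nor the intervals. But a few intervals can be written as an inner product of short vectors, a fact that does not refer to any order, and we can search for the reference rows and the vectors together by convex optimisation. Rounding the solution gives a short code for a constant fraction of the rows. We remove these, and repeat on the longer side of what is left.

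Our second result is that the model is out of reach. On $N$-by-$N$ data it is NP-hard to approximate the best score within a factor $N^{1-\varepsilon}$, whereas the tree that consists of the root alone is within a factor $O(N)$.

We proceed as follows. Section~\ref{sec:encoding} defines the score. Section~\ref{sec:outer} states the main theorem and gives \Unravel, and Section~\ref{sec:batch} explains how it encodes a batch of rows. Section~\ref{sec:hard} gives the hardness result. We review related work in Section~\ref{sec:related}, and end with discussion and conclusions. Three auxiliary proofs are in Appendix~\ref{sec:apx}.

\section{Encoding Unordered Data with Tile Trees}
\label{sec:encoding}

We first recall tile trees and their score from~\cite{stijl}, and then add the order to the model.

\vspace{0.2em}\textbf{Notation}
A \emph{dataset} $D$ is a binary $N$-by-$M$ matrix. We write $[n]=\{1,\ldots,n\}$, take logarithms to base $2$, and set $\lambda=\log(4NM)$. An \emph{order} $\pi$ is a permutation of the rows together with a permutation of the columns, and $D^\pi$ is the permuted matrix.

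A \emph{tile} is the product of an interval of rows and an interval of columns. A \emph{tile tree} $\T$ is an ordered tree of tiles, in which the root is the whole matrix and every other tile lies inside its parent. It has $|\T|$ tiles. A cell is \emph{owned} by the first tile in post-order that contains it.

A tree is \emph{disjoint} if no two siblings intersect. Two tiles \emph{cross} if they intersect and neither contains the other. We write $\cross(\T)$ for the number of crossing pairs, which is $0$ for a disjoint tree.

\vspace{0.2em}\textbf{MDL for Orders and Trees}
A tile that owns $p$ ones and $n$ zeroes spends $-p\log\frac{p}{p+n}-n\log\frac{n}{p+n}$ bits on them. A non-root tile whose parent has height $h$ and width $w$ costs a further $2+5\log h+5\log w$ bits. Summing over the tiles gives the score $L(D^\pi,\T)$ of~\cite{stijl}. To recover $D$ we also need the order, so we define
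\[
L(D,\pi,\T)=\log N!+\log M!+L(D^\pi,\T)\quad.
\]

\begin{problem}[Minimal Ordered Tile Tree]\label{prob:tree}
Given a dataset $D$, find an order $\pi$ and a tile tree $\T$ minimising $L(D,\pi,\T)$.
\end{problem}

\vspace{0.2em}\textbf{Variation}
Our compressor uses just one property of a tree: its picture has few corners. The \emph{picture} of $\T$ is the binary matrix in which each cell gets the majority value, in $D^\pi$, of the cells with the same owner. Ties are broken arbitrarily. The cells where the picture differs from $D^\pi$ are the \emph{errors} of $\T$.

For any matrix $P$, put $P(0,j)=P(i,0)=0$, and define
\[
\Delta(i,j)=P(i,j)-P(i-1,j)-P(i,j-1)+P(i-1,j-1)\quad.
\]
The \emph{variation} of $P$ is $\var(P)=\sum_{i,j\geq1}|\Delta(i,j)|$. It depends on the order, but does not change under transposition.

\begin{proposition}\label{prop:picture}
Let $\T$ be a tile tree for $D^\pi$ with picture $P$ and $\err$ errors. Then
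\[
\var(P)\leq 8|\T|+16\,\cross(\T)
\quad\text{and}\quad
2(|\T|-1)+2\,\err\leq L(D^\pi,\T)\quad.
\]
\end{proposition}

\section{Compressing without an Order}
\label{sec:outer}

We can now state our main result. A single algorithm, which sees only $D$, competes with all orders and all pictures at once.

\begin{theorem}\label{thm:main}
There are a randomised encoder and a deterministic decoder, both running in polynomial time, such that the decoder always recovers $D$ and the following holds. Let $\pi$ be any order, and let $P$ be any binary $N$-by-$M$ matrix, differing from $D^\pi$ in $\err$ cells. Then the expected code length is
\[
O\Bigl(\var(P)\,\lambda^4+(N+M)\,\lambda^2+\err\,\log\bigl(1+\tfrac{NM}{\err}\bigr)\Bigr)\quad,
\]
where the last term is $0$ if $\err=0$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every order $\pi$ and every tile tree $\T$, the expected code length is $O(\lambda^4)\cdot\bigl(L(D,\pi,\T)+\cross(\T)+1\bigr)$.
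\end{corollary}

\begin{proof}
Let $P$ be the picture of $\T$, and write $L=L(D,\pi,\T)$. Proposition~\ref{prop:picture} gives $\var(P)\leq4L+8+16\,\cross(\T)$ and $\err\leq L/2$. The last term of Theorem~\ref{thm:main} is at most $\lambda\,\err$. Finally, $N+M\leq L+2$, as $\log n!\geq n-1$.
\qed\end{proof}

We give the encoder as Algorithm~\ref{alg:unravel}. It keeps a submatrix $R\times C$ that is still to be encoded, and works in rounds. In a round with $|R|\geq|C|$, the procedure \Batch selects a set $I$ holding at least a tenth of the rows in $R$. It writes down $I$, along with a rule that predicts the cells of $I\times C$ from those of $(R\setminus I)\times C$. If $|C|>|R|$, rows and columns swap roles. Mispredicted cells are collected in a set $F$, which we write at the end.

\begin{algorithm}[tb!]
\caption{$\textsc{Unravel}(D,\beta)$}\label{alg:unravel}
\Input{dataset $D$, weight $\beta\geq1$}
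\Output{a code for $D$}
write $N$ and $M$\;
$R\leftarrow[N]$; $C\leftarrow[M]$; $F\leftarrow\emptyset$\;
\While{$\max(|R|,|C|)\geq10$}{
  \eIf{$|R|\geq|C|$}{
    $I\leftarrow\textsc{Batch}(D,R,C,\beta)$; $R\leftarrow R\setminus I$\;
  }{
    $I\leftarrow\textsc{Batch}(D^{\top},C,R,\beta)$; $C\leftarrow C\setminus I$\;
  }
  add to $F$ those cells removed in this round that are mispredicted\;
}
write the entries of $D$ on $R\times C$\;
write $|F|$, and the index of $F$ among all sets of $|F|$ cells\;
\end{algorithm}

The decoder first reads the sets $I$, and so learns $R$ and $C$ for each round. It then undoes the rounds from last to first. In each it evaluates the rule on cells that it has already recovered, and flips the predictions for the cells in $F$. The code is hence lossless whatever the random choices were.

The weight $\beta$ balances the length of the rules against the size of $F$. The encoder of Theorem~\ref{thm:main} tries $\beta=1,\ldots,\lceil\lambda\rceil$, and keeps the shortest code. We are left with the following problem.

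\begin{problem}[Row Batch]\label{prob:batch}
Given a submatrix $R\times C$ with $|R|\geq\max(|C|,10)$, find a set $I\subseteq R$ with $|I|\geq|R|/10$, and a short rule that predicts $I\times C$ from $(R\setminus I)\times C$ with few mistakes.
\end{problem}

\section{Encoding a Batch of Rows}
\label{sec:batch}

We solve Problem~\ref{prob:batch} with a convex program. We first show that any good picture, under any order, gives the program a cheap solution. We then show that \emph{any} cheap solution gives a short rule. As the solution we round need not resemble the one that comes from the picture, we never have to identify the order.

\vspace{0.2em}\textbf{The Program}
Write $n=|R|$ and $m=|C|$. Draw a set $S\subseteq R$ of $\lceil n/2\rceil$ rows uniformly at random, and let $Q=R\setminus S$. We explain each row $i\in Q$ as a mixture of the rows in $S$, with weights $a_{ip}$, plus a correction $\ip{u_i}{w_j}$. Here $u_i$ and $w_j$ are vectors of any dimension. The slack $\xi_{ij}$ lets us give up on a cell, and the slack $r_i$ on a whole row:
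\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimise}\quad&\Phi=\beta\sum_{i\in Q}\|u_i\|^2+\sum_{i\in Q,\,j\in C}\xi_{ij}\\
\text{subject to}\quad&\Bigl|D(i,j)-\sum_{p\in S}a_{ip}D(p,j)-\ip{u_i}{w_j}\Bigr|\leq r_i+\xi_{ij}\;,\\
&\sum_{p\in S}a_{ip}\leq1\;,\qquad\|w_j\|^2\leq1\;,\qquad\sum_{i'\in Q}r_{i'}\leq\frac n{40}\;,\\
&a_{ip},\,r_i,\,\xi_{ij}\geq0\qquad\text{for all }i\in Q,\ j\in C,\ p\in S\;.
\end{aligned}
\end{equation}
In terms of the Gram matrix of the vectors, this is a semidefinite program. Its optimum $\Phi^*$ is at most $nm$, as we may set all $\xi_{ij}$ to $1$ and everything else to $0$. It is also strictly feasible: take $a_{ip}=1/(2n)$, $r_i=1/100$, $\xi_{ij}=2$, and half the identity as the Gram matrix. Hence the ellipsoid method~\cite{gls} finds a feasible solution of value at most $\Phi^*+1$ in polynomial time.

\vspace{0.2em}\textbf{A Cheap Solution Exists}
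Fix $\pi$ and $P$ as in Theorem~\ref{thm:main}. For the analysis we number the rows and columns as in $\pi$, so that $D$ and $P$ differ in $\err$ cells. We call these cells errors. Let $f_1\geq\cdots\geq f_N$ be the numbers of errors in the rows of the full matrix, sorted.

\begin{proposition}\label{prop:exists}
For every submatrix $R\times C$, in expectation over $S$,
\[
\Exp[\Phi^*]\leq2\beta\lambda^2\,\var(P)+n\,f_{\lfloor n/40\rfloor+1}\quad.
\]
\end{proposition}

We need two lemmata. The first says that removing rows and columns does no harm, whichever ones the algorithm picks.

\begin{lemma}\label{lem:sub}
If $P'$ is obtained from $P$ by deleting rows and columns, then $\var(P')\leq\var(P)$.
\end{lemma}

\begin{proof}
Let $(i,j)$ be a remaining cell. Let $i'$ and $j'$ be the preceding remaining row and column, or $0$ if there is none. By telescoping, the value of $\Delta$ for $P'$ at this cell is the sum of the values of $\Delta$ for $P$ over $(i',i]\times(j',j]$. These boxes are disjoint.
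\qed\end{proof}

The second is the standard dyadic factorisation. For $\delta\in\{-1,0,1\}^m$ we write $\var(\delta)=\sum_{j=1}^m|\delta_j-\delta_{j-1}|$, where $\delta_0=0$.

\begin{lemma}\label{lem:dyadic}
There are unit vectors $w_1,\ldots,w_m$ such that for every $\delta\in\{-1,0,1\}^m$ some vector $u$ satisfies $\|u\|^2\leq2\lambda^2\var(\delta)$ and $\ip u{w_j}=\delta_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log m\rceil+1\leq\lambda$. Use one coordinate for each dyadic interval of $[2^{\ell-1}]$. Each $j$ lies in exactly $\ell$ of these; let $w_j$ be $1/\sqrt\ell$ on them and $0$ elsewhere.

The vector $\delta$ has at most $\var(\delta)$ maximal runs of equal non-zero entries. Each run is a disjoint union of at most $2\ell$ dyadic intervals. On these intervals let $u$ be $\sqrt\ell$ times the value of the run, and let $u$ be $0$ elsewhere. Then $\ip u{w_j}=\delta_j$, and $\|u\|^2\leq2\ell^2\var(\delta)$.
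\qed\end{proof}

Note that it is the \emph{squared} norm that is linear in the variation. This is what will make the code length linear in the number of tiles.

\begin{proof}[of Proposition~\ref{prop:exists}]
Let $B$ hold the $\lfloor n/40\rfloor$ rows of $R$ that have the most errors in the full matrix, and let $G=R\setminus B$. Neither set depends on $S$. Every row of $G$ has at most $f=f_{\lfloor n/40\rfloor+1}$ errors. For the columns of $C$, in their order, take the vectors $w_j$ of Lemma~\ref{lem:dyadic}.

For $i\in Q\cap B$, set $r_i=1$ and all other variables of row $i$ to $0$.

For $i\in Q\cap G$, let $p(i)$ be the last row of $S\cap G$ that precedes $i$. Set $a_{ip(i)}=1$, the other weights to $0$, and $r_i=0$. If there is no such row, let $p(i)=0$ stand for an all-zero row without errors, and set all weights to $0$. Let $\delta^i$ be the restriction of $P(i,\cdot)-P(p(i),\cdot)$ to $C$, and let $u_i$ be its vector from Lemma~\ref{lem:dyadic}. Let $\xi_{ij}$ be the number of errors among the two cells $(i,j)$ and $(p(i),j)$.

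This solution is feasible, because $P(i,j)=P(p(i),j)+\ip{u_i}{w_j}$ for $i\in Q\cap G$. Its slacks satisfy $\sum\xi_{ij}\leq2f|Q|\leq nf$.

It remains to bound the norms. Let $P'$ be the restriction of $P$ to $G\times C$, and let $s_g$ be the sum of $|\Delta|$ over row $g$ of $P'$. By Lemma~\ref{lem:sub}, $\sum_{g\in G}s_g\leq\var(P)$. By the triangle inequality,
\[
\var(\delta^i)\leq\sum_{g\in G,\;p(i)<g\leq i}s_g\quad.
\]
The term $s_g$ occurs for row $i$ only if all rows of $G$ from $g$ to $i$ lie in $Q$. If there are $c$ such rows, this has probability at most $(|Q|/n)^c\leq2^{-c}$. So the expected number of occurrences of $s_g$ is at most $\sum_{c\geq1}2^{-c}=1$. Consequently $\Exp\bigl[\sum_i\|u_i\|^2\bigr]\leq2\lambda^2\var(P)$.
\qed\end{proof}

\vspace{0.2em}\textbf{From a Solution to a Rule}
A solution of~\eqref{eq:sdp} is far too long to write down. We therefore replace each mixture by $t$ sampled rows $p_{i1},\ldots,p_{it}$, and the vectors by sign labels $\sigma_i,\tau_j\in\{-1,1\}^\kappa$, obtained from random hyperplanes~\cite{gw}. Algorithm~\ref{alg:batch} gives the details. The rule computes
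\begin{equation}\label{eq:rule}
y(i,j)=\frac1t\sum_{s=1}^tD(p_{is},j)+\frac{11\rho}{7\kappa}\,\ip{\sigma_i}{\tau_j}\quad,
\end{equation}
where $D(0,j)=0$, and predicts a one if and only if $y(i,j)\geq1/2$. Here $\rho$ is a scale, and $11/7$ is a rational stand-in for half of the number pi.

\begin{algorithm}[tb!]
\caption{$\textsc{Batch}(D,R,C,\beta)$}\label{alg:batch}
\Input{submatrix $R\times C$ of $D$ with $n=|R|\geq\max(|C|,10)$, weight $\beta$}
\Output{a set of rows $I$; writes a rule for $I\times C$}
draw $S$, and find a feasible solution of~\eqref{eq:sdp} with value $\Phi\leq\Phi^*+1$\;
$\rho\leftarrow$ the least integer $\rho\geq3$ with $\rho^2\geq10\Phi/(\beta n)$\;
$I\leftarrow\{i\in Q\mid r_i\leq1/10,\ \|u_i\|\leq\rho\}$\;
$t\leftarrow\lceil50\lambda\rceil$; $\kappa\leftarrow10\rho^2t$\;
draw independent standard Gaussian vectors $g_1,\ldots,g_\kappa$\;
\ForEach{$i\in I$}{
  draw $p_{i1},\ldots,p_{it}$ independently, each equal to $p\in S$ with probability $a_{ip}$, and to $0$ otherwise\;
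  $\hat u_i\leftarrow\bigl(u_i/\rho,\ \sqrt{1-\|u_i\|^2/\rho^2},\ 0\bigr)$;
  $\sigma_i\leftarrow(\operatorname{sign}\ip{g_s}{\hat u_i})_{s\in[\kappa]}$\;
}
\ForEach{$j\in C$}{
  $\hat w_j\leftarrow\bigl(w_j,\ 0,\ \sqrt{1-\|w_j\|^2}\bigr)$;
  $\tau_j\leftarrow(\operatorname{sign}\ip{g_s}{\hat w_j})_{s\in[\kappa]}$\;
}
write $I$, $\rho$, all $p_{is}$, and all labels\;
\Return{$I$}\;
\end{algorithm}

\begin{proposition}\label{prop:round}
Given any feasible solution of value $\Phi$, \Batch returns at least $n/10$ rows and writes $O(n\lambda^2+\lambda\Phi/\beta)$ bits. In expectation, its rule mispredicts at most $10\Phi+1$ cells of $I\times C$.
\end{proposition}

\begin{proof}
At most $n/4$ rows have $r_i>1/10$, and at most $n/10$ rows have $\|u_i\|>\rho$. As $n\geq10$, we get $|I|\geq(n-1)/2-n/4-n/10\geq n/10$.

We write $I$ in $n$ bits, $\rho$ in unary, and the sampled rows in $O(nt\lambda)=O(n\lambda^2)$ bits. Since $m\leq n$, the labels take at most $2n\kappa=O(n\rho^2\lambda)$ bits. As $\rho^2=O(1+\Phi/(\beta n))$, the bound on the length follows.

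At most $10\Phi$ cells have $\xi_{ij}>1/10$. Consider any other cell of $I\times C$, and write $A=\sum_pa_{ip}D(p,j)$ and $U=\ip{u_i}{w_j}$. Then
\[
|D(i,j)-A-U|\leq0.2\quad,
\]
and so $|U|\leq1.2$. The unit vectors $\hat u_i$ and $\hat w_j$ have inner product $z=U/\rho$, where $|z|\leq0.4$.

The first term of~\eqref{eq:rule} has mean $A$. A random hyperplane separates two unit vectors with probability proportional to their angle~\cite{gw}, so each of the $\kappa$ products in $\ip{\sigma_i}{\tau_j}$ has mean $\arcsin z/\arcsin1$. The second term of~\eqref{eq:rule} therefore has mean $\gamma\rho\arcsin z$, where $\gamma=11/(7\arcsin1)$ lies between $1$ and $1.0005$. For $|z|\leq1/2$ we have $|\arcsin z-z|\leq|z|^3/4$, and thus
\[
|\rho\arcsin z-U|\leq\frac{|U|^3}{4\rho^2}\leq0.048\quad.
\]
It follows that the mean of the second term is within $0.05$ of $U$.

The first term averages $t$ independent variables in $[0,1]$. The second averages $\kappa$ independent variables in an interval of length $22\rho/7<\sqrt{10}\,\rho$. By Hoeffding's inequality, each term deviates from its mean by more than $0.1$ with probability at most $2e^{-t/50}\leq1/(2NM)$. If neither does, then $|y(i,j)-D(i,j)|\leq0.45$, and the prediction is right. These cells hence contribute at most one mistake in expectation.
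\qed\end{proof}

The proof shows why we always work on the longer side. The labels get longer as the submatrix shrinks, and we can afford to label the columns only if they do not outnumber the rows.

\vspace{0.2em}\textbf{The Total Length}
We finish by adding up the rounds.

\begin{proof}[of Theorem~\ref{thm:main}]
Each round multiplies $|R||C|$ by at most $0.9$, so there are at most $7\lambda$ rounds. In each, $\Phi\leq nm+1$, so $\kappa$ is polynomial in $NM$. Both the encoder and the decoder thus run in polynomial time. As usual for hyperplane rounding, polynomial precision changes the probabilities above only negligibly, and it never affects losslessness.

Let $n_1,n_2,\ldots$ be the values of $|R|$ in the rounds that remove rows. Then $n_{s+1}\leq0.9\,n_s$, and so $\sum_sn_s\leq10N$. We claim that in every run
\begin{equation}\label{eq:noise}
\sum_sn_s\,f_{\lfloor n_s/40\rfloor+1}\leq400\,\err\quad.
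\end{equation}
For an integer $\theta\geq1$, let $c_\theta$ be the number of rows with at least $\theta$ errors. If $f_{\lfloor n_s/40\rfloor+1}\geq\theta$, then $n_s<40c_\theta$. The values $n_s$ with this property sum to at most $400c_\theta$. Summing over $\theta$ gives~\eqref{eq:noise}, since $\sum_\theta c_\theta=\err$. The rounds that remove columns are symmetric.

Let $\Psi$ be the expected sum of $\Phi$ over all rounds. We apply Proposition~\ref{prop:exists} to each round, conditioned on the earlier ones, and obtain
\[
\Psi\leq7\lambda\bigl(2\beta\lambda^2\var(P)+1\bigr)+800\,\err\quad.
\]
Let $\bar e=\max(\err,1)$ and $\mu=\log(1+NM/\bar e)$, so that $1\leq\mu\leq\lambda$. It is enough to bound the length of the run with $\beta=\lceil\lambda/\mu\rceil$. For this weight, $\lambda/\beta\leq\mu$ and $\beta\mu\leq2\lambda$. Hence
\begin{equation}\label{eq:psi}
\mu\Psi=O\bigl(\var(P)\,\lambda^4+\lambda^2+\mu\,\err\bigr)\quad.
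\end{equation}
By Proposition~\ref{prop:round}, the rules take $O((N+M)\lambda^2+\mu\Psi)$ bits in expectation, and $\Exp|F|\leq10\Psi+7\lambda$.

The index of $F$ takes $\lceil\log\binom{NM}{|F|}\rceil\leq3h(|F|)+1$ bits, where $h(x)=x\log(1+NM/x)$ and $h(0)=0$. This function is concave and increasing, and $h(x)\leq\mu x$ for $x\geq\bar e$. Therefore
\[
\Exp\bigl[h(|F|)\bigr]\leq h\bigl(\Exp|F|+\bar e\bigr)\leq\mu\,(10\Psi+7\lambda+\bar e)\quad.
\]
Everything else takes $O(\lambda)$ bits. The theorem now follows from~\eqref{eq:psi}, as $\mu\bar e$ equals $\err\,\log(1+NM/\err)$ if $\err\geq1$, and is at most $\lambda$ otherwise.
\qed\end{proof}

\section{Finding a Good Order}
\label{sec:hard}

One might hope to read a good order off the code. In this section we show that no efficient method can do so, unless every problem in NP has an efficient solution.

\begin{theorem}\label{thm:hard}
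For every $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish between the following cases for an $N$-by-$N$ dataset $D$.
\begin{enumerate}
\item Some order $\pi$ has a disjoint tile tree $\T$, without errors, such that $L(D,\pi,\T)\leq N^{1+\varepsilon}$.
\item Every order $\pi$ and every tile tree $\T$, disjoint or not, have $L(D,\pi,\T)\geq N^{2-\varepsilon}$.
\end{enumerate}
\end{theorem}

Neither exponent can be improved, as the order alone costs $\Theta(N\log N)$ bits and the root alone encodes the data in $N^2$ bits. In the first case \Unravel needs only $O(N^{1+\varepsilon}\lambda^4)$ bits. Yet no polynomial-time miner can always find a model of fewer than $N^{2-\varepsilon}$ bits for such data, unless $\mathrm{P}=\mathrm{NP}$, or $\mathrm{RP}=\mathrm{NP}$ if the miner is randomised.

We reduce from hypergraph colouring. A colouring of the vertices with $q$ colours is \emph{rainbow} if every edge contains all $q$ colours. A hypergraph is \emph{$2$-colourable} if it has a rainbow colouring with two colours.

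\begin{theorem}[{Austrin, Bhangale and Potukuchi~\cite[Corollary~1.4]{abp}}]\label{thm:abp}
For every $k\geq6$ it is NP-hard to distinguish $k$-uniform hypergraphs that have a rainbow colouring with $k-2\lfloor\sqrt k\rfloor$ colours from those that are not $2$-colourable.
\end{theorem}

The idea is that when we list all bit strings of a given length, some bit has to change often. We give each edge such lists of rows and of columns, and charge heavily if a bit that changes often along the rows and a bit that changes often along the columns belong to the same vertex.

\vspace{0.2em}\textbf{The Dataset}
Fix $k\geq6$, and let $g=2\lfloor\sqrt k\rfloor$. Let $H$ be a $k$-uniform hypergraph with edge set $E$, which we may assume to be large. Set $b=\lceil\log|E|\rceil$ and $\ell=kb$. For each edge $e$, divide the positions $[\ell]$ among its vertices, $b$ to each. We write $v(e,\alpha)$ for the vertex that gets position $\alpha$.

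Take a prime $p$ with $\ell^2<p\leq2\ell^2$, and a surjection $\varphi\colon\mathbb F_p\to[\ell]\times[\ell]$. Let $Z=\mathbb F_p^3$, and for $s,s'\in Z$ define $\sel(s,s')=\varphi(s_1s'_1+s_2s'_2+s_3)$. This is a variant of the inner-product construction of Chor and Goldreich~\cite{cg}, and it has the following property.

\begin{lemma}\label{lem:sel}
If $A,A'\subseteq Z$ both have at least $|Z|/\ell$ elements, then $\sel$ takes every value in $[\ell]\times[\ell]$ on $A\times A'$.
\end{lemma}

The rows, and likewise the columns, are the triples $(e,s,x)\in E\times Z\times\{0,1\}^\ell$. So $N=|E|\,p^3\,2^\ell$, which is polynomial in $|E|$. The triples that share $(e,s)$ form a \emph{group}, and a row group and a column group together form a \emph{block}. With $(\alpha,\alpha')=\sel(s,s')$, we define
\[
D\bigl((e,s,x),(e',s',x')\bigr)=
\begin{cases}
x_\alpha\oplus x'_{\alpha'}&\text{if }v(e,\alpha)=v(e',\alpha')\;,\\
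0&\text{otherwise}\;.
\end{cases}
\]

\begin{proposition}\label{prop:yes}
If $H$ has a rainbow colouring with $k-g$ colours, then some order has a disjoint tree without errors such that $L(D,\pi,\T)\leq N^{1+(g+2)/k+o(1)}$.
\end{proposition}

\begin{proof}
Keep each group together, and sort it lexicographically by $x$. In a row group, rank the positions by \emph{increasing} colour of their vertices, most significant first. In a column group, rank them by \emph{decreasing} colour. A bit of rank $a$ splits its group into $2^a$ runs on which it is constant.

Consider a non-zero block, and let $c\in[k-g]$ be the colour of $v(e,\alpha)=v(e',\alpha')$. At least $k-g-c$ vertices of $e$ have a colour above $c$, so $\alpha$ has rank at most $b(c+g)$. At least $c-1$ vertices of $e'$ have a colour below $c$, so $\alpha'$ has rank at most $b(k-c+1)$. The block thus splits into at most $2^{\ell+b(g+1)}$ constant rectangles.

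Make all the rectangles of ones children of the root. This tree is disjoint and has no errors. Since $|E|\leq2^b\leq N^{1/k}$, the number of children is at most
\[
(|E|\,p^3)^2\,2^{\ell+b(g+1)}\leq p^3\,N^{1+(g+2)/k}\quad.
\]
Each costs $2+10\log N$ bits, the order costs $O(N\log N)$ bits, and $p\leq2\log^2N$.
\qed\end{proof}

For the converse we need a lower bound that survives both overlap and noise. A \emph{checker} is a window of two adjacent rows and two adjacent columns that equals $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$. This pattern is also the basic obstruction to painting a picture with strips~\cite{applegate}.

\begin{lemma}\label{lem:checker}
If deleting rows and columns from $D^\pi$ gives a matrix with $\chi$ checkers, then $L(D^\pi,\T)\geq\chi/2$ for every tile tree $\T$.
\end{lemma}

\begin{proposition}\label{prop:no}
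If $H$ is not $2$-colourable, then $L(D,\pi,\T)\geq N^{2-2/k-o(1)}$ for all $\pi$ and $\T$.
\end{proposition}

\begin{proof}
List the members of a group in the order in which they occur in $\pi$. Successive members differ in some position. So some position changes at least $(2^\ell-1)/\ell$ times, and we call such a position \emph{busy}. By the pigeonhole principle, each edge $e$ has a position $\alpha_e$ that is busy in at least $|Z|/\ell$ of its row groups. It likewise has a position $\alpha'_e$ that is busy in at least $|Z|/\ell$ of its column groups.

Each of the sets $\{v(e,\alpha_e)\mid e\in E\}$ and $\{v(e,\alpha'_e)\mid e\in E\}$ meets every edge. If they were disjoint, the first set and its complement would $2$-colour $H$. Hence $v(e,\alpha_e)=v(e',\alpha'_{e'})$ for some edges $e$ and $e'$.

Write $\alpha=\alpha_e$ and $\alpha'=\alpha'_{e'}$. By Lemma~\ref{lem:sel}, there are a row group $(e,s)$ in which $\alpha$ is busy, and a column group $(e',s')$ in which $\alpha'$ is busy, such that $\sel(s,s')=(\alpha,\alpha')$. Their block has entries $x_\alpha\oplus x'_{\alpha'}$. Every change of $x_\alpha$ forms a checker with every change of $x'_{\alpha'}$, so the block has at least $(2^\ell-1)^2/\ell^2$ checkers. As $2^\ell\geq N^{1-1/k}/p^3$, Lemma~\ref{lem:checker} gives the claim.
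\qed\end{proof}

To obtain Theorem~\ref{thm:hard}, choose $k$ such that $(g+2)/k<\varepsilon$, and combine Theorem~\ref{thm:abp} with Propositions~\ref{prop:yes} and~\ref{prop:no}.

\section{Related Work}
\label{sec:related}

Hierarchies of geometric tiles were introduced by Gionis et al.~\cite{gionis}, who order the data spectrally. The score we use, and the question we study, are due to Tatti and Vreeken~\cite{stijl}. Several methods search for an arrangement and a model together, among them cross-associations~\cite{chakrabarti} and ordered Boolean matrix factorisation~\cite{obmf}. Gavish and Coifman~\cite{gavish} compress matrices that have small mixed differences with respect to a pair of partition trees. We know of no guarantee for these methods relative to the best arrangement.

Closest to our work is that of Alway et al.~\cite{alway}, who order the domains of relations so that their gaps can be covered by few boxes. They show that the exact problem is NP-hard. For a matrix that has a cover of $K$ boxes under some order, they find an order with a cover of $K^2$ boxes, up to logarithmic factors. Their boxes may cross. For tiles that do not, Theorem~\ref{thm:main} brings the exponent of the code length down from $2$ to $1$, while Theorem~\ref{thm:hard} shows that it stays at $2$ if the output has to be a tile tree.

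Encoding a row by its difference from another row is well established~\cite{adler,boldi}, as is ordering by a short tour in Hamming distance~\cite{johnson}. Bonnet et al.~\cite{bonnet} obtain succinct hierarchical descriptions of graphs from which near-twins can be removed one by one. These techniques need rows or columns that differ in few \emph{cells}. Under a good order, however, neighbours may differ in few \emph{intervals} and still in a constant fraction of their cells, along both sides of the matrix. The inner product in~\eqref{eq:sdp} is what handles this case.

Our tools are known. The constraints on the vectors are a variant of the factorisation norm, or max-norm~\cite{linial,srebro}, and it is standard that a small norm yields a low-dimensional sign representation by random projection~\cite{linial}. The labels come from hyperplane rounding~\cite{gw,charikar}. Hazan et al.~\cite{hazan} used semidefinite relaxations to predict nearly as well as the best permutation without finding it. What is new here, to our knowledge, is to optimise the reference rows and the factorisation jointly, and to alternate between the two sides so that every round costs about as much as the hidden tiling.

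\section{Discussion}

Theorem~\ref{thm:main} depends on the competing model only through its variation. A signed sum of $K$ rectangles has variation at most $4K$. The same code therefore also competes with binary matrices given by such sums, as in~\cite{karloff}, with block models on two hidden hierarchies, and with decision trees on two attributes whose values have an unknown order.

Our results have limits. The guarantee pays for every crossing pair of tiles, and an overlapping tree can have $\Theta(|\T|^2)$ of these. We do not know whether an efficient code can compete with such trees. Noise is charged as one list of cells. If all tiles have the same error rate, this is within a constant factor of what the tree itself spends on the data, but in general it may be a factor $O(\lambda)$ more. Finally, the constants are large and we have run no experiments. We offer \Unravel as a statement about what is possible in polynomial time, rather than as a practical miner.

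The code is also not a picture that one can read. Theorem~\ref{thm:hard} shows that in the worst case this is the price of efficiency. It does not rule out good orders for data with more structure, and it would be interesting to know which conditions suffice.

\section{Conclusion}

We studied tile trees for data whose order is unknown. We gave a polynomial-time compressor that is within a factor $O(\log^4NM)$ of the best disjoint tile tree under the best order. We also proved that the order and the tree are NP-hard to approximate within $N^{1-\varepsilon}$. For this model class, then, we can compress almost as well as the best model even though we cannot find a good one.

Open problems include removing the charge for crossing tiles, and extending the code to data with three or more modes.

\appendix
\section{Proofs}
\label{sec:apx}

\begin{proof}[of Proposition~\ref{prop:picture}]
Every non-root tile costs at least $2$ bits. The binary entropy of $x$ is at least $2\min(x,1-x)$, so a tile that owns $p$ ones and $n$ zeroes spends at least $2\min(p,n)$ bits on them. This tile has exactly $\min(p,n)$ errors, which proves the second inequality.

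For the first, consider the window $\{i-1,i\}\times\{j-1,j\}$, where row $0$ and column $0$ lie in no tile. A tile meets the window in nothing, one cell, one row, one column, or all of it. The value of $P$ at a cell depends only on which tiles contain the cell.

Assume that no tile meets the window in exactly one cell. If also no tile meets it in exactly one column, then the two cells in each of its rows are equal, and $\Delta(i,j)=0$. The same holds with rows and columns exchanged.

So $\Delta(i,j)\neq0$ in only two cases. In the first, a tile meets the window in one cell, which happens for at most $4|\T|$ windows. In the second, one tile meets it in a row and another in a column. These two tiles cross, and the centre of the window lies on a horizontal side of one and a vertical side of the other. A pair of tiles has at most $8$ such points. As $|\Delta(i,j)|\leq2$, we get $\var(P)\leq2\,(4|\T|+8\,\cross(\T))$.
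\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:sel}]
Fix $\theta\in\mathbb F_p$. Let $W$ be the projection of $A'$ onto its first two coordinates, so that $|W|\geq p^2/\ell$. For a uniformly random $s\in Z$, the values $s_1s'_1+s_2s'_2+s_3$ with $(s'_1,s'_2)\in W$ are uniform and pairwise independent.

Let $Y$ count those equal to $\theta$. Then $\Exp[Y]\geq p/\ell>\ell$, and the variance of $Y$ is at most $\Exp[Y]$. By Chebyshev's inequality, $Y=0$ with probability less than $1/\ell$. Hence $Y>0$ for some $s\in A$. Since $\varphi$ is surjective, the lemma follows.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:checker}]
After the deletions, every tile is empty or is still a rectangle. A non-root tile meets at most four windows in exactly one cell, and the root meets none in this way.

Consider a checker that no tile meets in exactly one cell. Let $X$ be the first tile in post-order that meets it. Then $X$ contains a whole row or column of the checker, and it owns these two cells. One of them is a zero and the other is a one, so one of them is an error.

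Each cell lies in at most four windows. By Proposition~\ref{prop:picture}, we thus have $\chi\leq4(|\T|-1)+4\,\err\leq2L(D^\pi,\T)$.
\qed\end{proof}

\end{document}
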